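\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sy}{\mathbb S}
\newcommand{\Id}{\mathbf I}
\newcommand{\T}{{\sf T}}
\newcommand{\Hh}{{\sf H}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}

\begin{document}

\title{Identifying a Multi-phase Radial Network\\ from a Constant Number of Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
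A three-phase radial network with hidden nodes is usually identified by first estimating its Kron reduction. This takes a number of voltage and current snapshots proportional to the number of measured nodes. We ask how many snapshots the network itself requires. We assume exact phasors, symmetric lossy lines without shunts, and hidden nodes that have degree at least three and inject no current. For every such network, of any size, five snapshots determine the topology and all line admittances for almost all currents, in quadratic time. Six snapshots, for almost all currents, distinguish all such networks at once. Neither number can be lowered. One snapshot suffices for a given network if its lines come from a known finite catalog, or if they are uniform with an unknown unit admittance and at least four nodes are measured. For uniform lines with a known unit admittance and exactly measured independent Gaussian currents, we also prove a tolerance to voltage noise that does not depend on the depth of the tree.
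\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and summary}

Consider a three-phase radial network whose voltage and current phasors are measured at a reference node and at $m$ other nodes. The remaining nodes are hidden. The measurements are related by the Kron reduction $\bar Y$ of the admittance matrix $Y$. Low \cite{Low} shows how to compute $Y$ from $\bar Y$ when the lines are uniform, i.e., differ only in length.

That method needs all of $\bar Y$. To estimate $\bar Y$ as an unstructured symmetric matrix one needs $3m$ \emph{snapshots}, i.e., simultaneous readings of all measured phasors, and the network must not change while they are collected. Yet a radial network has only $O(m)$ parameters, and each snapshot supplies $3m$ complex equations. How many snapshots are needed if we never form $\bar Y$?

\paragraph{Summary.}
Under the network assumptions of \cite{Low} (Assumptions \ref{a:lines} and \ref{a:hidden} below) and with exact phasors, the answer is a small constant. It depends on what is known about the lines and on which of two guarantees is wanted. The first is that any \emph{given network} is determined for almost all currents. The second is that almost all currents distinguish \emph{all networks at once}, so that one probing pattern serves even a network chosen after the pattern. Neither the topology nor the number of hidden nodes is known in advance. For three phases we prove the following.

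\begin{center}
\begin{tabular}{lcc}
\toprule
Lines & Given network & All networks at once\\
\midrule
arbitrary & 5 (4 fail if $m\ge3$) & 6 (5 fail if $m\ge 3$)\\
known finite catalog, unknown lengths & 1 & not treated\\
uniform, unit admittance unknown, $m\ge 3$ & 1 & not treated\\
uniform, unit admittance known & 1 & 1\\
\bottomrule
\end{tabular}
\end{center}

The third row has the hypotheses of \cite{Low}, and it replaces $3m$ snapshots by one. The results come in four parts.
\begin{enumerate}
\item Algorithm 1 identifies a given network by $O(m^2)$ tests, each of which involves the data of only two nodes. With $d$ phases and arbitrary lines it needs $d+2$ snapshots (Section \ref{s:given}).
\item A network chosen after the currents can mislead these tests. We show that all networks with impedances in a given linear space are still distinguished, provided that one linear equation in three unknown impedances has only the zero solution. The proof rests on a combinatorial property of pairs of trees (Section \ref{s:all}).
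\item With one snapshot fewer, each guarantee in the first row fails on an open set of currents. The networks that are confused satisfy all our assumptions and have different topologies (Section \ref{s:lower}).
\item For uniform lines, Algorithm 2 finds the unit admittance before anything is known about the topology. When the unit admittance is known and the currents are independent standard Gaussians, measured exactly, Algorithm 3 recovers the topology from one three-phase snapshot under voltage noise of order $1/m$ relative to the shortest line (Section \ref{s:uniform}).
\end{enumerate}

\paragraph{Organization and notation.}
Section \ref{s:problem} states the problem, and Sections \ref{s:given}--\ref{s:uniform} follow the list above. Section \ref{s:null} lists standard facts (N1)--(N4) about null sets. ``Almost all'' refers to Lebesgue measure.

We write $[m]:=\{1,\dots,m\}$, $\chi_F$ for the indicator vector of $F\subseteq[m]$, $\mathbf 1$ for a vector of ones, and $\Id_d$ for the identity matrix. Superscripts $\T$ and $\Hh$ denote transpose and conjugate transpose. $\Sy$ is the space of complex symmetric $d\times d$ matrices, and $\Sy_+$ is the open subset on which the real part is positive definite.

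\subsection{Prior work}

\noindent\emph{Radial networks with hidden nodes.}
Yuan et al.\ \cite{Yuan} recover a single-phase radial network from its Kron reduction, and \cite{Low} extends this to three-phase uniform lines. Moffat et al.\ \cite{Moffat} and Li et al.\ \cite{LiWeng} estimate the effective impedances between all measured nodes and then apply recursive grouping \cite{Choi}. Park et al.\ \cite{Park} obtain such distances from second moments. Impedances add along paths, so the fact that all of $\bar Y$ determines $Y$, even for nonuniform lines, follows from the uniqueness theorem for tree metrics \cite{Buneman}. We do not claim that fact as new. These methods all estimate an entry for every pair of measured nodes before they use the tree structure. The snapshots we use are too few for that step.

\medskip\noindent\emph{Number of snapshots.}
Rin et al.\ \cite{Rin} assume that all $n$ nodes are measured. They show that $n-1$ snapshots are necessary and sufficient for an arbitrary unknown network, and that one suffices for a known tree with scalar admittances. Li, Werner and Low \cite{LWL} use sparsity to reduce the number, also without hidden nodes. In numerical linear algebra, a matrix with nested low-rank structure on a \emph{known} tree can be recovered from a number of random matrix--vector products that is independent of its size \cite{Levitt}. We know of no earlier size-independent bound for an unknown radial network with hidden nodes.

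\medskip\noindent\emph{Pairwise merging.}
Peppanen et al.\ \cite{Peppanen} fit a voltage-drop regression to the time series of each pair of meters on a secondary circuit. They merge the best pair into a virtual upstream meter and repeat. Algorithm 1 is a multi-phase phasor form of their idea. What we add is a proof that it is exact with the least possible number of snapshots, together with an analysis of how errors propagate.

\medskip\noindent\emph{Rigidity.}
A single-phase special case of Section \ref{s:all} is an instance of Gluck's theorem that generic triangulated spheres in three dimensions are rigid \cite{Gluck}; see Remark \ref{r:gluck}. The limit taken in our induction is modeled on Whiteley's vertex splitting argument \cite{Whiteley}.

\section{Network identification problem}\label{s:problem}

\subsection{Network model}

Every node and line has $d$ phases, and $d=3$ is the case of main interest. The measured nodes are $0,1,\dots,m$, with node $0$ as the reference. The other nodes are hidden. The next two assumptions are those of \cite{Low}.

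\begin{assumption}[Lines]\label{a:lines}
The graph is a tree and there are no shunt admittances. Each line $e$ has a series admittance $y_e\in\Sy_+$, the same in both directions.
\end{assumption}

\begin{assumption}[Hidden nodes]\label{a:hidden}
Each hidden node has degree at least 3 and injects no current.
\end{assumption}

From now on a \emph{network} is one that satisfies both assumptions. Networks that differ only in the names of hidden nodes are regarded as equal. Matrices in $\Sy_+$ are invertible and their inverses lie in $\Sy_+$ \cite[Lemma 1]{Low}, so we may work with the impedances $z_e:=y_e^{-1}\in\Sy_+$.

\subsection{Clusters and snapshots}

Root the tree at node $0$. The \emph{cluster} of a line is the set of measured nodes below it. Clusters are nonempty because leaves are measured. Different lines have different clusters, because the lower end of a line is either measured or has at least two children. Call two sets \emph{compatible} if they are nested or disjoint. Any two clusters are compatible.

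The family $\cF$ of clusters determines the tree. Its members correspond to the nodes other than $0$. The parent of a cluster is the smallest cluster strictly containing it, or node $0$ if there is none. Measured node $j$ is the smallest cluster containing $j$. We therefore describe a network by a function $z=(z_F)$ on the nonempty subsets of $[m]$, where $z_F$ is the impedance of the line with cluster $F$, and $z_F=0$ for $F\notin\cF$.

A \emph{hierarchy} on a finite set $N$ is a family of pairwise compatible nonempty subsets that contains $N$ and in which each member of size at least 2 is the disjoint union of two members, its children. A hierarchy contains all singletons and has $2|N|-1$ members. Hierarchies are exactly the maximal families of pairwise compatible nonempty subsets. In particular $\cF$ is contained in a hierarchy on $[m]$.

Suppose $k$ snapshots are taken and let $W:=\C^{d\times k}$. For $j\in[m]$, the columns of $I_j\in W$ are the currents injected at $j$, and the columns of $V_j\in W$ are the voltages at $j$ relative to node $0$. Node $0$ balances the currents, so $I=(I_1,\dots,I_m)$ ranges over all of $W^m$. For nonempty $S\subseteq[m]$ define
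\begin{equation}\label{e:V}
I_S:=\sum_{j\in S}I_j,\qquad V_S=V_S(z,I):=\sum_{F\supseteq S}z_FI_F .
\end{equation}
The line with cluster $F$ carries the current $I_F$ toward the root. Hence $V_j=V_{\{j\}}$, and for $F\in\cF$ the voltage at the lower end of that line is $V_F$. With the $I_j$ and the $V_j$ stacked vertically,
\begin{equation}\label{e:Z}
V=Z(z)\,I,\qquad Z(z):=\sum_F\chi_F\chi_F^\T\otimes z_F .
\end{equation}
Thus $Z(z)$ is the inverse of the matrix obtained from $\bar Y$ by deleting the row and column blocks of node $0$. We also use \eqref{e:V} and \eqref{e:Z} for $\Sy$-valued functions that are not networks.

\begin{example}\label{x:two}
Let $m=3$, and write $12$ for $\{1,2\}$ and so on. Define two networks with different topologies by
\[
(z_1,z_2,z_3,z_{12},z_{123}):=(1,4,1,3,4)\,\Id_d,\qquad
(z'_1,z'_2,z'_3,z'_{13},z'_{123}):=(2,1,2,1,1)\,\Id_d .
\]
Each has two hidden nodes. With $\kappa:=(2,3,1)^\T$ we have
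\[
Z(z)-Z(z')=\left(\begin{bmatrix}8&7&4\\7&11&4\\4&4&5\end{bmatrix}-\begin{bmatrix}4&1&2\\1&2&1\\2&1&4\end{bmatrix}\right)\otimes\Id_d=\kappa\kappa^\T\otimes\Id_d .
\]
So they have the same voltages exactly when $2I_1+3I_2+I_3=0$. \qed
\end{example}

\subsection{Identification from snapshots}

Prior knowledge of the lines is expressed by a \emph{line model} $\cC=\cL_1\cup\dots\cup\cL_q$, a finite union of real linear subspaces of $\Sy$. A \emph{$\cC$-network} is a network whose impedances lie in $\cC$. The model $\cC=\Sy$ allows \emph{arbitrary lines}. The model $\cC=\R\zeta_1\cup\dots\cup\R\zeta_q$ with $\zeta_a\in\Sy_+$ is a \emph{catalog}: the impedances per unit length of $q$ line types are known, but the type and length of each line are not.

\paragraph{Network identification problem:}
Given $\cC$ and the snapshots $(V_j,I_j)_{j\in[m]}$ of a $\cC$-network $z$, find $z$, and hence $Y$.

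\begin{remark}[Almost all currents]
Our guarantees exclude a null set of $W^m$. They hold with probability one when the currents have a joint density. They do not cover a measured node that never injects current on some phase. For a given network and given voltages at node $0$, the per-phase complex power injections are a real polynomial function $W^m\to W^m$ of the currents. By (N4), the guarantees for a given network therefore also hold at every power flow solution, for almost all power injections. \qed
\end{remark}

\section{Identification of a given network}\label{s:given}

In this section we show that two nodes with a common parent can be recognized from their own voltages and currents, and we turn this into an algorithm.

\subsection{Sibling blocks}

Fix a network $z$ with clusters $\cF$. A partition $\Pi$ of $[m]$ is \emph{consistent} if each block is compatible with each cluster. Two blocks of a consistent partition are \emph{siblings} if every cluster that strictly contains one of them contains both.

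\begin{lemma}[Siblings]\label{l:sib}
Let $\Pi$ be a consistent partition with at least two blocks.
\begin{enumerate}
\item $\Pi$ contains a pair of siblings.
\item If $S,S'$ are siblings, then merging them gives a consistent partition, and for all $I$
\[
V_S-z_SI_S\;=\;V_{S\cup S'}\;=\;V_{S'}-z_{S'}I_{S'} .
\]
\item If distinct blocks $S,S'$ are not siblings, then there are $F\in\cF$ and $j\notin S\cup S'$ such that $V_S-V_{S'}$ equals $\pm z_FI_j$ plus terms that do not involve $I_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $F$ be minimal among the members of $\cF\cup\{[m]\}$ that strictly contain a block. By consistency $F$ is a union of at least two blocks. A cluster that strictly contains one of them is nested with $F$, and so contains $F$ by minimality. Hence any two of these blocks are siblings.

2. Each cluster lies in $S$, lies in $S'$, is disjoint from both, or contains both. So it is compatible with $S\cup S'$. A cluster containing $S$ either equals $S$ or contains $S\cup S'$, and likewise for $S'$. The identity now follows from \eqref{e:V}.

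3. The clusters that contain both blocks cancel in $V_S-V_{S'}$. What remains is the chain of clusters that contain $S$ but not $S'$, with a plus sign, and the chain of those that contain $S'$ but not $S$, with a minus sign. By symmetry we may assume that the largest member $F$ of the first chain strictly contains $S$. Choose $j\in F$ outside $S$ and outside all smaller members of that chain. The set $F$ is not nested with $S'$ or with any member of the second chain, so it is disjoint from them. Hence $j\notin S'$, and $I_j$ occurs only in the term $z_FI_F$.
\end{proof}

\subsection{Merging siblings (Algorithm 1)}

\paragraph{Algorithm 1: identification from snapshots.}
\begin{enumerate}
\item[] \textbf{Given}: a line model $\cC$ and $(V_j,I_j)_{j\in[m]}$.
\item[] \textbf{Initialize}: let $\Pi$ be the partition into singletons and $\hat V_{\{j\}}:=V_j$.
\item[] \textbf{Iterate} until $\Pi$ has one block:
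\begin{enumerate}
\item[1.] Find distinct blocks $S,S'$ that \emph{pass the test}, meaning that
\begin{equation}\label{e:test}
\hat V_S-\hat V_{S'}=uI_S-wI_{S'}\qquad\text{for some }u,w\in\cC .
\end{equation}
\item[2.] Set $\hat z_S:=u$, $\hat z_{S'}:=w$ and $\hat V_{S\cup S'}:=\hat V_S-uI_S$. Merge $S$ and $S'$.
\end{enumerate}
\item[] \textbf{Return}: solve $\hat V_{[m]}=\hat z_{[m]}I_{[m]}$ for $\hat z_{[m]}\in\cC$, and return the sets $S$ with $\hat z_S\ne0$ as clusters, with impedances $\hat z_S$.
\end{enumerate}

Measured nodes that are not leaves, and hidden nodes of degree above 3, need no special treatment. They produce zero impedances, which the last step discards. Each pair needs to be tested only once, and the number of pairs of blocks that ever coexist is
\begin{equation}\label{e:count}
\binom m2+(m-2)+(m-3)+\dots+1=(m-1)^2 .
\end{equation}
A test consists of at most $q^2$ linear systems whose size does not depend on $m$.

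The algorithm needs the following condition on $\cC$ and $k$. It does not involve the network.

\begin{assumption}[Two lines]\label{a:pair}
\leavevmode
\begin{enumerate}
\item $\dim_\R\cL_a<dk$ for $a=1,\dots,q$.
\item For almost all $(A,B)\in W^2$, the map $(u,w)\mapsto uA-wB$ is injective on $\cC\times\cC$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Given network]\label{t:given}
Suppose Assumption \ref{a:pair} holds, and let $z$ be any $\cC$-network. For almost all $I\in W^m$:
\begin{enumerate}
\item Algorithm 1 returns $z$, whichever passing pair it selects in each iteration.
\item No other $\cC$-network has the same voltages $V_1,\dots,V_m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Almost all $I$ have the following two properties.
\begin{itemize}
\item[(a)] The map $(u,w)\mapsto uI_S-wI_{S'}$ is injective on $\cC\times\cC$ for all disjoint nonempty $S,S'$, and $u\mapsto uI_{[m]}$ is injective on $\cC$.
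\item[(b)] If distinct blocks $S,S'$ of a consistent partition are not siblings, then $V_S-V_{S'}\notin\cC I_S-\cC I_{S'}$.
\end{itemize}
Each is a finite list of conditions. Those in (a) follow from Assumption \ref{a:pair}.2 and (N2), taking $w=0$ for the last one. For (b), take $F$ and $j$ from Lemma \ref{l:sib}.3 and fix all currents except $I_j$. By Assumption \ref{a:pair}.1, the set $\cC I_S-\cC I_{S'}$ is then a fixed finite union of subspaces of real dimension less than $2dk=\dim_\R W$. Since $z_F$ is invertible, $V_S-V_{S'}$ lies in it only for a null set of $I_j$. Now apply (N3). Fix $I$ with both properties.

1. We show by induction that $\Pi$ is consistent and that $\hat V_S=V_S$ for every block. This is true at the start. If it is true before an iteration, then some pair passes the test by Lemma \ref{l:sib}.1 and \ref{l:sib}.2, and only siblings pass by (b). For the selected pair, (a) and Lemma \ref{l:sib}.2 give $\hat z_S=z_S$, $\hat z_{S'}=z_{S'}$ and $\hat V_{S\cup S'}=V_{S\cup S'}$, and the new partition is consistent. At the end, (a) gives $\hat z_{[m]}=z_{[m]}$. The blocks that appeared form a hierarchy whose members are compatible with every cluster. By maximality this hierarchy contains $\cF$. So the output is $z$.

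2. Let $z'$ be a $\cC$-network with the same voltages. We cannot apply part 1 to $z'$, because $z'$ may depend on $I$. But Lemma \ref{l:sib}.1 and \ref{l:sib}.2 hold for all currents. Together with (a), they show by the same induction that Algorithm 1 may select siblings of $z'$ in every iteration, and that this run returns $z'$. By part 1 every run returns $z$. Hence $z'=z$.
\end{proof}

\subsection{Number of snapshots}

\begin{lemma}\label{l:pencil}
Let $A_0:=[\,\Id_d\ \ 0\,]$ and $B_0:=[\,0\ \ \Id_d\,]$ be of size $d\times(d+1)$. If $u,w\in\Sy$ and $uA_0=wB_0$, then $u=w=0$.
\end{lemma}

\begin{proof}
We have $[\,u\ \ 0\,]=[\,0\ \ w\,]$, so column 1 of $u$ is zero. Suppose column $a$ of $u$ is zero. Then so are row $a$ of $u$, row $a$ of $w$ and column $a$ of $w$. For $a<d$ the last of these is column $a+1$ of $u$. The claim follows by induction.
\end{proof}

\begin{corollary}\label{c:given}
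The conclusions of Theorem \ref{t:given} hold
\begin{enumerate}
\item for arbitrary lines with $k=d+2$, i.e., with five snapshots when $d=3$;
\item for any catalog with $k=1$, provided $d\ge2$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Here $\dim_\R\Sy=d(d+1)<dk$. Append a zero column to $A_0$ and to $B_0$. Then Lemma \ref{l:pencil} and (N1) give Assumption \ref{a:pair}.2.

2. Here $\dim_\R\cL_a=1<d$. Let $\mathcal P:=\R\zeta_a+\R\zeta_{a'}$ and $\mathcal Q:=\R\zeta_b+\R\zeta_{b'}$. Every difference of two points of $\cC\times\cC$ lies in one of the finitely many spaces $\mathcal P\times\mathcal Q$. By (N1) it suffices to find, for each of them, one pair $A,B\in\C^d$ for which $(u,w)\mapsto uA-wB$ is injective on $\mathcal P\times\mathcal Q$.

Both spaces have dimension at most 2 and contain an invertible matrix. So they have finitely many singular members up to scale. By avoiding finitely many proper subspaces, we can choose $A$ such that $u\mapsto uA$ is injective on $\mathcal P$ and $\zeta_aA$ is not in the range of any singular member of $\mathcal Q$. Let $\pi$ be the quotient map of the real space $\C^d$ by $\mathcal PA$. It has rank at least 2. It remains to find $B$ such that $w\mapsto\pi wB$ is injective on $\mathcal Q$.

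We claim that $\pi w\neq0$ for nonzero $w\in\mathcal Q$. Otherwise the range of $w$, which is a nonzero complex subspace, lies in $\mathcal PA$ and so equals it. Then $w$ is singular and its range contains $\zeta_aA$, a contradiction. This settles the case $\dim\mathcal Q=1$.

Let $\dim\mathcal Q=2$ and suppose no $B$ works. Then $\pi\zeta_{b'}B=t(B)\,\pi\zeta_bB$ for a real number $t(B)$ whenever $\pi\zeta_bB\neq0$. If $\pi\zeta_bB$ and $\pi\zeta_bB'$ are independent, then $t(B)=t(B+B')=t(B')$. Since $\pi\zeta_b$ has rank at least 2, $t$ is constant. By continuity $\pi(\zeta_{b'}-t\zeta_b)=0$, which contradicts the claim.
\end{proof}

\section{Identification of all networks at once}\label{s:all}

The null set in Theorem \ref{t:given} depends on the network. In this section we remove that dependence when the line model is a single real subspace $\cL\subseteq\Sy$. The result is a uniqueness theorem. We do not claim that Algorithm 1 finds the network in every case that it covers.

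\subsection{Basic idea: reduction to three lines}

The difference of two networks is an $\cL$-valued function supported on the union of two hierarchies. We must show that a nonzero function of this kind cannot produce zero voltages. To do so we let the current at one node tend to zero and use induction on the other nodes. If the node is well chosen, the induction leaves only three unknown impedances, which satisfy one equation in $W$. This leads to the following condition.

\begin{assumption}[Three lines]\label{a:triple}
For some $(A,B,C)\in W^3$, the map $(u,v,w)\mapsto uA+vB+wC$ is injective on $\cL^3$.
\end{assumption}

By (N1) the map is then injective for almost all $(A,B,C)$.

\subsection{Choice of node}

Let $\cB,\cB'$ be hierarchies on a set $N$, and let $\cU:=\cB\cup\cB'$. Write $G+j$ for $G\cup\{j\}$. A nonempty set $G\subseteq N\setminus\{j\}$ is \emph{doubled at $j$} if both $G$ and $G+j$ belong to $\cU$. These are the pairs of members of $\cU$ that become equal when $j$ is deleted.

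\begin{lemma}\label{l:node}
If $|N|\ge2$, there is a node at which at most two sets are doubled.
\end{lemma}

\begin{proof}
If one hierarchy contains both $G$ and $G+j$, then $G+j$ is the parent of $\{j\}$ in that hierarchy. This accounts for at most two sets at each node. Call any other doubled set \emph{mixed}. If $G$ is mixed at $j$, then $G$ lies in only one of the hierarchies and $G+j$ lies only in the other. In particular $|G|\ge2$. It suffices to find a node at which no set is mixed.

Among the sets of size at least 2 that are mixed at some node or lie in $\cB\cap\cB'$, choose $G$ of least size. There is such a set because $N\in\cB\cap\cB'$. Put $G^+:=G+j$ if $G$ is mixed at $j$, and $G^+:=G$ if $G\in\cB\cap\cB'$. In either case each hierarchy contains $G$ or $G^+$.

Take any $i\in G$, and suppose that $K$ is mixed at $i$. Then $|K|\ge|G|$. The set $K+i$ shares a hierarchy with $G$ or $G^+$. It meets that set and is at least as large, so it contains that set. Hence $K\supseteq G\setminus\{i\}\ne\emptyset$.

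The set $K$ also shares a hierarchy with some $G^\circ\in\{G,G^+\}$. It meets $G^\circ$ and omits $i\in G^\circ$, so $K\subseteq G^\circ\setminus\{i\}$. Since $|K|\ge|G|\ge|G^\circ|-1$, we get $K+i=G^\circ$. Thus $K$ and $K+i$ lie in one hierarchy, which is a contradiction.
\end{proof}

\subsection{Uniqueness}

The induction needs a slightly stronger statement, in which the voltages are required only to be equal.

\begin{lemma}\label{l:two}
Suppose Assumption \ref{a:triple} holds, and let $\cU$ be the union of two hierarchies on $N$. Almost all $I\in W^N$ have the following property. If $x$ is an $\cL$-valued function supported on $\cU\setminus\{N\}$, and $V_i(x,I)=\sum_{F\ni i}x_FI_F$ is the same for all $i\in N$, then $x=0$.
\end{lemma}

\begin{proof}
We use induction on $|N|$. For $|N|=1$ there is nothing to prove. Let $|N|\ge2$. By (N1) it suffices to find one $I$ with the property.

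Take the node $j$ of Lemma \ref{l:node}, let $\mathcal D$ be the family of sets doubled at $j$, and put $N^-:=N\setminus\{j\}$. Deleting $j$ from every member of a hierarchy, and dropping the empty set, gives a hierarchy on $N^-$. Let $\cU^-$ be the union of the two hierarchies obtained in this way. Choose $(I_i)_{i\in N^-}$ and $C\in W$ such that
\begin{itemize}
\item[(a)] the property holds for $\cU^-$;
\item[(b)] the equation $wC=\sum_{G\in\mathcal D}u_GI_G$ has only the zero solution with $w,u_G\in\cL$.
\end{itemize}
Almost all choices satisfy (a) by induction. They also satisfy (b), by Assumption \ref{a:triple} and (N2), because $|\mathcal D|\le2$ and two distinct nonempty sets have linearly independent indicator vectors.

Set $I_j:=\epsilon C$ with $\epsilon$ real, and use $w:=\epsilon x_{\{j\}}$ as an unknown in place of $x_{\{j\}}$. Equality of the voltages is then a homogeneous linear system whose coefficients are polynomial in $\epsilon$. We show that at $\epsilon=0$ this system has only the zero solution. There
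\[
V_i=\sum_{G\ni i}(x_G+x_{G+j})\,I_G\quad(i\in N^-),\qquad V_j=wC+\sum_Gx_{G+j}\,I_G ,
\]
where $G$ runs over the nonempty subsets of $N^-$. The function $G\mapsto x_G+x_{G+j}$ is supported on $\cU^-$, and the term $G=N^-$ is common to all $V_i$ with $i\in N^-$. So (a) gives
\begin{equation}\label{e:cancel}
x_{G+j}=-x_G\qquad\text{for all }G\ne N^- .
\end{equation}
Since $x_N=0$, it follows that $V_i=x_{N^-}I_{N^-}$ for $i\in N^-$, and therefore
\[
0=V_j-V_i=wC-\sum_Gx_GI_G .
\]
If $x_G\ne0$, then $G\in\cU$. Also $G+j\in\cU$, either by \eqref{e:cancel} or because $G+j=N$. So only sets in $\mathcal D$ contribute to the last sum. By (b), $w$ and all $x_G$ vanish, and by \eqref{e:cancel} so do all $x_{G+j}$.

By (N1) the system has only the zero solution for some small $\epsilon\ne0$. For this $\epsilon$ the change of unknown is invertible, so the corresponding $I$ has the property.
\end{proof}

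\begin{theorem}[All networks]\label{t:all}
Suppose Assumption \ref{a:triple} holds. For every $m$ and almost all $I\in W^m$, no two distinct $\cL$-networks have the same voltages $V_1,\dots,V_m$.
\end{theorem}

\begin{proof}
There are finitely many pairs of hierarchies on $[m]$. So almost all $I$ have the property of Lemma \ref{l:two} for all of them, and make $u\mapsto uI_{[m]}$ injective on $\cL$. Fix such an $I$, and let $z,z'$ have the same voltages. Then $x:=z-z'$ is supported on a union of two hierarchies, and $V_i(x,I)=0$ for all $i$. The term $x_{[m]}I_{[m]}$ is common to all $i$, so Lemma \ref{l:two} gives $x_F=0$ for $F\ne[m]$. Then $x_{[m]}I_{[m]}=0$, and hence $x=0$.
\end{proof}

\begin{corollary}\label{c:all}
The conclusion of Theorem \ref{t:all} holds
\begin{enumerate}
\item for arbitrary lines with $k=2d$ if $d\ge3$, i.e., with six snapshots when $d=3$;
\item for arbitrary lines with $k=3$ if $d=1$;
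\item for $\cL=\R\zeta$ with $\zeta\in\Sy_+$ and $k=1$, provided $d\ge2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For part 1, let $\Delta:=\diag(1,\dots,d)$, and let $P$ be the permutation matrix with ones at the positions $(a,a+1)$ modulo $d$. Take
\[
A:=[\,\Delta\ \ P\,],\qquad B:=[\,-\Id_d\ \ 0\,],\qquad C:=[\,0\ \ -\Id_d\,].
\]
Then $uA+vB+wC=0$ means $v=u\Delta$ and $w=uP$. Since $u$ and $v$ are symmetric, $u$ commutes with $\Delta$ and so is diagonal. Then $w_{a,a+1}=u_{aa}$, while $w_{a+1,a}=0$ because $d\ge3$. Symmetry of $w$ gives $u=0$, and hence $v=w=0$.

For part 2, let $A,B,C$ be a basis of $\C^{1\times 3}$. For part 3, let $A,B,C\in\C^d$ be linearly independent over $\R$.
\end{proof}

\begin{remark}[Triangulated spheres]\label{r:gluck}
Let $d=1$ and $k=3$, and suppose both hierarchies consist of intervals of $[m]$. Put $p_a:=I_1+\dots+I_a$ for $a=0,\dots,m$. The interval $\{a+1,\dots,b\}$ carries the current $p_b-p_a$, so each hierarchy is a triangulation of the polygon $p_0\cdots p_m$. If the two share no diagonal, together they triangulate a sphere. The equations $V_i(x,I)=0$ say that $x$ is an equilibrium stress on its edges, and generically there is no such nonzero stress \cite{Gluck}. Lemma \ref{l:two} extends this instance of Gluck's theorem to matrix-valued stresses and to pairs of trees with no common planar ordering. \qed
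\end{remark}

\section{Lower bounds}\label{s:lower}

In this section we show that five and six are the exact numbers for arbitrary three-phase lines. Counting parameters is not enough, because both networks must have impedances in $\Sy_+$. We obtain them by perturbing Example \ref{x:two}.

\begin{theorem}[Fewer snapshots]\label{t:lower}
Let $m\ge3$, and let the lines be arbitrary.
\begin{enumerate}
\item Let $k\le d+1$. There are a network $z$ and a nonempty open set of currents, at each point of which some network with a different topology has the same voltages as $z$.
\item Let $d=3$ and $k\le5$. There is a nonempty open set of currents, at each point of which two networks with different topologies have the same voltages. Moreover, if $I_1,\dots,I_m$ are independent with a common law of full support in $W$, then such a pair exists with probability at least $1-(1-p)^{\lfloor m/3\rfloor}$, where $p>0$ depends only on the law.
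\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to find the open sets for $m=3$ and for the largest $k$. Further measured nodes can be joined directly to node $0$ by the same lines in both networks, and discarding snapshots maps open sets to open sets. The probability bound then follows by considering $\lfloor m/3\rfloor$ disjoint triples of nodes.

So let $m=3$, stack the currents as $I\in\C^{3d\times k}$, and let $z,z',\kappa$ be as in Example \ref{x:two}. All dimensions in this proof are complex. Let $\mathbb B$ be the space of symmetric $3d\times3d$ matrices whose nine $d\times d$ blocks are symmetric. For $D\in\mathbb B$, the product $DI$ lies in
\[
\mathcal R_I:=\{V\in\C^{3d\times k}: I^\T V\text{ is symmetric}\}.
\]
If $I$ has rank $k$, then $V\mapsto I^\T V$ is onto $\C^{k\times k}$, and so
\begin{equation}\label{e:dimR}
\dim\mathcal R_I=3dk-\binom k2 .
\end{equation}

\noindent\emph{Part 1: $k=d+1$.}
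Let $\Phi_I$ be the map $x\mapsto Z(x)I$ on the $\Sy$-valued functions supported on the five clusters of $z'$. Its domain has dimension $5d(d+1)/2$, which equals \eqref{e:dimR}. Take $A_0,B_0$ from Lemma \ref{l:pencil} and let
\[
I^0:=(A_0,\;B_0,\;-2A_0-3B_0).
\]
This matrix has rank $k$. Suppose $\Phi_{I^0}x=0$. The equations $V_1=V_3$, $V_1=V_2$ and $V_1=0$ give in turn
\[
x_1A_0+x_3(2A_0+3B_0)=0,\qquad x_{13}(A_0+3B_0)+x_2B_0=0,\qquad x_{123}(A_0+2B_0)=0 ,
\]
and in each case Lemma \ref{l:pencil} shows that the unknowns in the equation vanish. So $\Phi_{I^0}$ is injective.

For $I$ near $I^0$, the map $\Phi_I$ is therefore a bijection onto $\mathcal R_I$. Thus $\Phi_Ix=Z(z)I$ has a unique solution $x(I)$, which is continuous in $I$. By Example \ref{x:two}, $x(I^0)=z'$. Since $\Sy_+$ is open, $x(I)$ is a network with the topology of $z'$ for all $I$ near $I^0$.

\medskip\noindent\emph{Part 2: $d=3$ and $k=5$.}
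Let $D^0:=\kappa\kappa^\T\otimes\Id_3=Z(z)-Z(z')$. The matrices $\chi_F\chi_F^\T$ for $F\in\{1,2,3,12,13,123\}$ form a basis of the symmetric $3\times3$ matrices. So every $D\in\mathbb B$ near $D^0$ equals $D^0+Z(x)$ for a small $x$ supported on these six sets. Subtract $x_{13}$ from $z'_{13}$, and add the other values of $x$ to $z$. This writes $D$ as the difference of the matrices \eqref{e:Z} of two networks with different topologies. It therefore suffices to find an open set of $I$ on which
\[
\mathcal K_I:=\{D\in\mathbb B: DI=0\}
\]
meets a prescribed neighborhood of $D^0$. Since $\dim\mathbb B=36$ and \eqref{e:dimR} equals 35, we have $\dim\mathcal K_I\ge1$ whenever $I$ has rank 5.

We first find an $I$ with $\dim\mathcal K_I=1$. Let $e_0,\dots,e_3$ be the unit vectors of $\C^4$, and let $X:=[\,X_1\ X_2\ X_3\,]$ with
\[
X_1:=[\,e_0\ e_1\ e_2\,],\qquad X_2:=[\,e_1\ e_2\ e_3\,],\qquad X_3:=[\,e_3\ \,0\ \,e_0\,].
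\]
This $4\times9$ matrix has rank 4. Let the columns of $I$ be a basis of its kernel. The symmetric $D$ with $DI=0$ are the matrices $X^\T\Sigma X$ with $\Sigma$ symmetric, and their blocks are $D_{ab}=X_a^\T\Sigma X_b$. The block $D_{12}$ is symmetric if and only if $\Sigma=(h_{a+b})_{a,b=0}^3$ for some $h_0,\dots,h_6$. In that case
\[
D_{13}=\begin{bmatrix}h_3&0&h_0\\h_4&0&h_1\\h_5&0&h_2\end{bmatrix},\qquad
D_{23}=\begin{bmatrix}h_4&0&h_1\\h_5&0&h_2\\h_6&0&h_3\end{bmatrix}.
\]
Both are symmetric if and only if $h_a=0$ for all $a\ne3$. So $\mathcal K_I$ is spanned by the matrix $D$ with $h_3=1$. For $c:=(1,1,0)^\T$, the matrix
\[
\Gamma:=\sum_{a,b}c_ac_bD_{ab}=\begin{bmatrix}0&1&2\\1&2&1\\2&1&0\end{bmatrix}
\]
has determinant $-4$. Hence $Q^\T\Gamma Q=\Id_3$ for some invertible complex $Q$.

We now move $D$ close to $D^0$. Let $g$ be an invertible $3\times3$ matrix and put $T:=g\otimes Q$. Congruence by $T$ is an automorphism of $\mathbb B$, so $\mathcal K_{T^{-1}I}$ is spanned by $T^\T DT$. As $g\to c\kappa^\T$,
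\[
T^\T DT\ \longrightarrow\ \kappa\kappa^\T\otimes Q^\T\Gamma Q=D^0 .
\]
Fix an invertible $g$ for which $T^\T DT$ is interior to the prescribed neighborhood. For $I'$ near $T^{-1}I$, the map $D'\mapsto D'I'$ on $\mathbb B$ has rank at least 35 by (N1), and at most 35 by \eqref{e:dimR}. Its kernel therefore varies continuously with $I'$, and it meets the neighborhood for all $I'$ close enough to $T^{-1}I$.
\end{proof}

\section{Identification of uniform lines from one snapshot}\label{s:uniform}

In this section $k=1$, and we make the remaining assumption of \cite{Low}.

\begin{assumption}[Uniform lines]\label{a:uniform}
There is a unit impedance $\zeta\in\Sy_+$ such that $z_F=\lambda_F\zeta$, with a real length $\lambda_F>0$, for every $F\in\cF$.
\end{assumption}

We put $\lambda_F:=0$ for $F\notin\cF$.

\subsection{Unknown unit admittance (Algorithm 2)}

If $\zeta$ is known, Corollary \ref{c:given}.2 applies. In \cite{Low} it need not be known, so we now find it from the same snapshot. Arrange the data in the $d\times m$ matrices $J:=[\,I_1\cdots I_m\,]$ and $X:=[\,V_1\cdots V_m\,]$. By \eqref{e:V},
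\begin{equation}\label{e:unif}
X=\zeta JR,\qquad R:=\sum_{F\in\cF}\lambda_F\chi_F\chi_F^\T .
\end{equation}
The matrix $R$ is real and symmetric. It is positive definite because the vectors $\chi_F$ span $\R^m$: the $j$th unit vector is the indicator of the cluster of node $j$ minus those of its children. These properties of $R$ hold for every topology, and they suffice to determine $\zeta$ up to scale.

\paragraph{Algorithm 2: identification of uniform lines.}
\begin{enumerate}
\item[] \textbf{Given}: one snapshot $(X,J)$.
\item[] \textbf{Solve} the following real linear system for a nonzero $y\in\Sy$:
\begin{equation}\label{e:y}
yXJ^\T\text{ is symmetric},\qquad yXJ^\Hh\text{ is Hermitian}.
\end{equation}
\item[] \textbf{Return}: the output of Algorithm 1 with $\cC:=\R\,y^{-1}$.
\end{enumerate}

\begin{theorem}[One snapshot]\label{t:one}
Let $m\ge d\ge2$, and let $z$ be any network that satisfies Assumption \ref{a:uniform}. For almost all currents of a single snapshot, Algorithm 2 returns $z$. Moreover, no other network with uniform lines, of any unit impedance, has the same voltages.
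\end{theorem}

\begin{proof}
By \eqref{e:unif}, $y=\zeta^{-1}$ solves \eqref{e:y} for every $J$. We claim that for almost all $J$ the solution space is exactly $\R\zeta^{-1}$. By (N1) it suffices to find one such $J$.

Since $R\succ0$ and $m\ge d$, there is a real $d\times m$ matrix $J_0$ with $J_0RJ_0^\T=\Id_d$. Let
\[
\omega:=\diag(1,\dots,d)+\mathrm i\,\mathbf 1\mathbf 1^\T\in\Sy_+ .
\]
Any two invertible complex symmetric matrices are congruent, so $\zeta^{-1}=Q\omega Q^\T$ for some invertible $Q$. Take $J:=QJ_0$. For a solution $y$ of \eqref{e:y}, put $h:=Q^{-1}y\zeta Q$. Then
\[
yXJ^\T=QhQ^\T,\qquad yXJ^\Hh=QhQ^\Hh,\qquad y=Q\,h\omega\,Q^\T .
\]
By the first two identities, $h$ is symmetric and Hermitian, and hence real. By the third and the symmetry of $y$, we have $h\omega=\omega h$. The real part of this equation makes $h$ diagonal, and the imaginary part makes its diagonal entries equal. So $y\in\R\zeta^{-1}$, which proves the claim.

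Thus for almost all $J$, Algorithm 2 uses $\cC=\R\zeta$. If a uniform network with unit impedance $\zeta'$ has the same voltages, then $\zeta'^{-1}$ solves \eqref{e:y}, so that network is also a $\cC$-network. Both assertions now follow from Corollary \ref{c:given}.2.
\end{proof}

\begin{remark}[Unbalance is needed]
If $J$ has rank less than $d$, choose $v\ne0$ with $v^\T J=0$. For small $\epsilon$, replacing $\zeta$ by $\zeta+\epsilon vv^\T$ gives another uniform network with the same voltages. So the condition $m\ge d$ cannot be dropped. For the same reason one balanced three-phase snapshot, for which $J$ has rank at most one, never suffices. \qed
\end{remark}

\subsection{Noisy voltages (Algorithm 3)}

Algorithm 1 reuses each computed voltage, so one might expect errors to grow exponentially with the depth of the tree. We show that they do not in the following model. Its currents are uncorrelated and have equal variance across nodes and phases, as in \cite{Bariya}. By linearity the snapshot may be the difference of two readings.

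Let $d=3$ and identify $\C^3$ with the Euclidean space $\R^6$. Put $U_S:=\zeta^{-1}V_S=\sum_{F\supseteq S}\lambda_FI_F$, with $U_j:=U_{\{j\}}$ and $U_0:=0$.

\begin{assumption}[Noise]\label{a:noise}
The unit impedance $\zeta$ and a lower bound $\lambda_{\min}>0$ on the lengths are known. The currents $I_1,\dots,I_m$ are independent standard Gaussian vectors in $\R^6$ and are measured exactly. The voltage measurements give $\hat U_j=U_j+\eta_j$ for $j=0,\dots,m$. The errors $\eta_j$ are independent of each other and of the currents, have mean zero, and satisfy $\E|\eta_j|^2\le\sigma^2$ for a known $\sigma>0$.
\end{assumption}

\paragraph{Algorithm 3: identification from a noisy snapshot.}
\begin{enumerate}
\item[] \textbf{Given}: the data, a tolerance $\tau$, and a fixed order on pairs of subsets of $[m]$.
\item[] \textbf{Initialize}: let $\Pi$ be the partition into singletons and $\hat U_{\{j\}}:=\hat U_j$.
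\item[] \textbf{Iterate} until $\Pi$ has one block:
\begin{enumerate}
\item[1.] Take the first pair of blocks with $\min_{a,b\in\R}|\hat U_S-\hat U_{S'}-aI_S+bI_{S'}|\le\tau$, and let $(\hat\lambda_S,\hat\lambda_{S'})$ be the minimizer. If there is no such pair, stop with failure.
\item[2.] Set $\hat U_{S\cup S'}:=\frac12\big(\hat U_S-\hat\lambda_SI_S+\hat U_{S'}-\hat\lambda_{S'}I_{S'}\big)$. Merge $S$ and $S'$.
\end{enumerate}
\item[] \textbf{Return}: let $\hat\lambda_{[m]}$ minimize $|\hat U_{[m]}-\hat U_0-aI_{[m]}|$ over $a\in\R$, and return the sets $S$ with $\hat\lambda_S>\lambda_{\min}/2$ as clusters.
\end{enumerate}

The \emph{ideal run} makes the same noisy computations but always merges the first pair of true siblings. Its blocks form a hierarchy $\cB\supseteq\cF$ that does not depend on the data.

\begin{theorem}[Noise]\label{t:noise}
Let $d=3$ and $k=1$, and suppose Assumptions \ref{a:uniform} and \ref{a:noise} hold.
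\begin{enumerate}
\item In the ideal run, $\E|\hat U_S-U_S|^2\le\sigma^2$ for every $S\in\cB$, and in particular at every hidden node.
\item Let $\delta:=m\sigma/\lambda_{\min}$ and $\tau:=\lambda_{\min}\,\delta^{1/3}m^{-1/2}$. With probability at least $1-10\,\delta^{4/3}$, Algorithm 3 coincides with the ideal run and returns the true topology.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Write $\eta_S:=\hat U_S-U_S$. Consider a merge of $S$ and $S'$, and let $u,v$ be the unit vectors along $I_S,I_{S'}$. They are almost surely linearly independent. Decompose any vector as $\eta=\alpha u+\beta v+\eta^\perp$, with $\eta^\perp$ orthogonal to $u$ and $v$, and define
\[
L_{u,v}\,\eta:=\beta v+\tfrac12\eta^\perp .
\]
By Lemma \ref{l:sib}.2, the least squares fit satisfies
\begin{equation}\label{e:ls}
(\hat\lambda_S-\lambda_S)I_S-(\hat\lambda_{S'}-\lambda_{S'})I_{S'}=P(\eta_S-\eta_{S'}),
\end{equation}
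where $P$ is the orthogonal projection onto the span of $u$ and $v$. Substituting this into Step 2 gives
\[
\eta_{S\cup S'}=L_{u,v}\,\eta_S+L_{v,u}\,\eta_{S'} .
\]
By induction, $\eta_S$ is a linear function of $(\eta_j)_{j\in S}$ whose coefficients depend only on $(I_j)_{j\in S}$. Conditional on the currents, the two terms above are therefore independent with mean zero, and their mean squares add. Moreover $v$ is uniform on the sphere and independent of $(u,\eta_S)$.

Condition on $(u,\eta_S)$, and let $\eta'$ be the projection of $\eta_S$ onto the five-dimensional space $u^\perp$. Write $v=u\cos\theta+\nu\sin\theta$, where $\nu$ is uniform on the unit sphere of $u^\perp$ and independent of $\theta$. In the decomposition of $\eta_S$ we have
\[
\beta=\frac{\langle\eta',\nu\rangle}{\sin\theta},\qquad |\eta^\perp|^2=|\eta'|^2-\langle\eta',\nu\rangle^2,\qquad \E\langle\eta',\nu\rangle^2=\frac{|\eta'|^2}5 .
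\]
The variable $\cot^2\theta$ is the ratio of independent chi-square variables with 1 and 5 degrees of freedom. So $\E\sin^{-2}\theta=1+\frac13$, and
\[
\E\big(|L_{u,v}\,\eta_S|^2\,\big|\,u,\eta_S\big)=\Big(\frac15\cdot\frac43+\frac14\cdot\frac45\Big)|\eta'|^2\le\frac7{15}\,|\eta_S|^2 .
\]
The same holds for $S'$. Hence
\[
\E|\eta_{S\cup S'}|^2\le\frac7{15}\big(\E|\eta_S|^2+\E|\eta_{S'}|^2\big),
\]
and part 1 follows by induction because $14/15<1$.

2. Let $r:=2\tau/\lambda_{\min}$. Consider three conditions on the ideal run.
\begin{itemize}
\item[(a)] $|\eta_0|\le\tau/2$, and $|\eta_S|\le\tau/2$ for all $S\in\cB$.
\item[(b)] For each pair of coexisting blocks $S,S'$ that are not siblings, the distance from $U_S-U_{S'}$ to $\R I_S+\R I_{S'}$ exceeds $2\tau$.
\item[(c)] $|I_{[m]}|>r$, and for every other $S\in\cB$, merged with $S'$, the distance from $I_S$ to $\R I_{S'}$ exceeds $r$.
\end{itemize}
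By part 1 and Markov's inequality, (a) fails with probability at most $2m\cdot4\sigma^2/\tau^2=8\,\delta^{4/3}$.

A standard Gaussian vector in $\R^4$ lies in any given ball of radius $r$ with probability at most $(2\pi)^{-2}\cdot\pi^2r^4/2=r^4/8$. For a pair in (b), take $F$ and $j$ from Lemma \ref{l:sib}.3 and condition on all currents except $I_j$. The component of $U_S-U_{S'}$ orthogonal to $I_S$ and $I_{S'}$ is then a fixed vector plus $\lambda_F$ times a standard Gaussian vector in four dimensions. Since $\lambda_F\ge\lambda_{\min}$, this pair violates (b) with probability at most $r^4/8$. Each quantity in (c) is distributed as $|S|^{1/2}$ times the norm of a standard Gaussian vector in five or six dimensions, so the same bound applies to it. By \eqref{e:count}, conditions (b) and (c) consist of at most $(m-1)^2+(2m-1)=m^2$ inequalities. The probability that any of them fails is thus at most $m^2r^4/8=2\,\delta^{4/3}$.

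Suppose (a)--(c) hold. The residual in Step 1 is at most $|\eta_S-\eta_{S'}|\le\tau$ for siblings, and it exceeds $2\tau-\tau=\tau$ for all other pairs. So Algorithm 3 makes the same choices as the ideal run. Projecting \eqref{e:ls} orthogonally to $I_{S'}$ gives $|\hat\lambda_S-\lambda_S|<\tau/r=\lambda_{\min}/2$. The last fit gives the same bound for $S=[m]$. Hence the sets returned are exactly those in $\cF$.
\end{proof}

\subsection{Appendix: null sets}\label{s:null}

We have used the following standard facts about real vector spaces of finite dimension.
\begin{itemize}
\item[(N1)] Suppose the entries of a matrix are polynomials in real parameters, and its rank is $r$ at one point. Then its rank is at least $r$ near that point and almost everywhere. Indeed, some minor of order $r$ is a polynomial that does not vanish at that point.
\item[(N2)] The preimage of a null set under a surjective linear map is null.
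\item[(N3)] A measurable subset of a product is null if all its sections along one factor are null. The set to which we apply this is semialgebraic, and hence measurable.
\item[(N4)] A polynomial map $\R^n\to\R^n$ is locally Lipschitz, and so maps null sets to null sets.
\end{itemize}

\end{document}
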